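# Constrained Optimal Smoothing and the Most Probable Balls of the Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bay and Grammont obtained the constrained smoothing function $\widehat u$ as a limit of modes of discretized posteriors. We ask whether $\widehat u$ is the most probable function for the undiscretized posterior. For every closed convex constraint of positive prior probability, we prove that the centres of the most probable small balls converge. Their limit solves a smoothing problem on an *effective* constraint set, which can be smaller than the given one. For monotonicity, the limit is $\widehat u$ for all data exactly when the prior has continuously differentiable paths. Even then, an active constraint leaves the posterior with no strong or weak mode. For a Matérn prior of smoothness $\nu$ and a constraint on the $k$-th derivative with $\kappa$ quadratic contacts, we compare the ball centred at $\widehat u$ with the most probable one. The ratio of their masses tends to $2^{-\kappa}$ if $\nu>k+2$. It tends to $0$ if $\nu<k+2$, at a stretched exponential rate whose exponent we find.

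**Keywords: smoothing; inequality constraints; Maximum A Posteriori; small ball probabilities; Gaussian correlation inequality**

## 1 Introduction

Let $U$ be a centred Gaussian process with paths in $E=C([0,1])$, covariance $K$ and Reproducing Kernel Hilbert Space $H$. Let $C$ be a closed convex subset of $E$. Given data $(x_i,y_i)$, the constrained smoothing function $\widehat u$ minimizes
$$J(u)=\|u\|_H^2+\frac1{\sigma^2}\sum_{i=1}^n(u(x_i)-y_i)^2\tag{1}$$
over $H\cap C$.

Without constraint, $\widehat u$ is the posterior mean of $U$ given noisy observations $Y_i=y_i$, by Kimeldorf and Wahba [13]. With a constraint, Bay and Grammont [2], following [3], replace $U$ by its piecewise linear interpolant $\pi_NU$. Assuming $\pi_N(C)\subset C$, they prove that the mode $\widehat u_N$ of the resulting posterior tends to $\widehat u$. Error bounds are given in [10].

When $\mathbb P(U\in C)>0$, the law $\mu$ of $U$ given $U\in C$ and the data needs no discretization. It is the weak limit of the discretized posteriors, because $1_C(\pi_NU)\to1_C(U)$. But weak convergence does not preserve modes. So we ask: **where is the band of half-width $r$ that is most probable under $\mu$, and how does the band centred at $\widehat u$ compare with it?**

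Defining modes through small balls is due to Dashti, Law, Stuart and Voss [9]. After further work, notably [14], Lambley [16] proved in any separable Banach space that these modes are the minimizers of the penalized criterion, provided the potential is continuous. Hard constraints are thus excluded. Clason, Helin, Kretschmann and Piiroinen [6] introduced generalized modes for them, and characterized these for uniform series priors. Gaussian priors conditioned on finitely many equalities are studied in [5, 8]. To our knowledge, no result covers a Gaussian prior conditioned on a general convex set. One difficulty is that the monotone functions, for instance, have empty interior in $E$.

The answer involves the set
$$D=\{h\in H:\ \mathbb P(h+U\in C\text{ and }h-U\in C)>0\}.\tag{2}$$
Sections 3 and 4 prove that the most probable balls converge to the minimizer $u^\sharp$ of $J$ on the closure $\overline D$ of $D$ in $H$, and determine all the modes of $\mu$. Section 5 computes $\overline D$ for shape constraints. It gives a monotone example, satisfying all the hypotheses of [2], where $\widehat u=0$ but $u^\sharp(t)=t$. Section 6 answers the second half of the question for Matérn priors. Its main tool is that, conditionally on a small ball, separated pieces of the path become independent.

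## 2 Framework of Small Ball Modes

Until the end of Section 4, $E$ is any separable Banach space, and $U$ is a centred Gaussian vector in $E$ with law $\gamma$ and Cameron–Martin space $H$. We assume
$$C\text{ is closed and convex, and }\gamma(C)>0,\tag{A1}$$
$$\Phi:E\to\mathbb R\text{ is continuous and bounded below.}\tag{A2}$$
The posterior is $d\mu=Z^{-1}1_Ce^{-\Phi}d\gamma$, and $J(h)=\|h\|_H^2+2\Phi(h)$. This includes (1).

Let $B_r(z)$ be the closed ball of $E$, $B_r=B_r(0)$, and $M_r=\sup_z\mu(B_r(z))$. We write $\mathbb P_r,\mathbb E_r$ for conditioning on $U\in B_r$. All limits in $r$ are as $r\to0$. A point $z$ is

- a *strong mode* [9] if $\mu(B_r(z))/M_r\to1$;
- a *weak mode* [1, 11] if it lies in the support of $\mu$ and $\limsup\mu(B_r(z'))/\mu(B_r(z))\le1$ for all $z'\in E$;
- a *generalized mode* [6] if for every $r_j\to0$ there are $z_j\to z$ with $\mu(B_{r_j}(z_j))/M_{r_j}\to1$.

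For $g\in H$, let $\langle g,U\rangle\sim\mathcal N(0,\|g\|_H^2)$ be the associated measurable linear functional. We use the following facts. The first three are in [4].

**(G1)** Closed balls of $H$ are compact in $E$. The $g$ for which $\langle g,\cdot\rangle$ is continuous are dense in $H$. If $(e_i)$ is an orthonormal basis of $H$ and $\xi_i=\langle e_i,U\rangle$, then almost surely $U=\sum\xi_ie_i$ and $\langle g,U\rangle=\sum\xi_i(g,e_i)_H$.

**(G2)** For $h\in H$, the law of $U+h$ has density $\exp(\langle h,\cdot\rangle-\|h\|_H^2/2)$ with respect to $\gamma$. For a Borel set $A$, $\gamma(A\triangle(A+h))\to0$ as $\|h\|_H\to0$. If $A=-A$, then $\gamma(A+h)\ge e^{-\|h\|_H^2/2}\gamma(A)$.

**(G3)** The measure $\gamma$ is log-concave. In particular $\gamma(A')\ge\gamma(A)$ for Borel sets with $A'\supset\frac12(A-A)$. Hence $\gamma(B_r(z))\le\gamma(B_r)$.

**(G4)** Call *symmetric convex* a countable intersection of events $\{|\langle g,U\rangle|\le1\}$. Closed symmetric convex subsets of $E$ are of this form. Royen's inequality [17] states that $\mathbb P(S\cap S')\ge\mathbb P(S)\mathbb P(S')$ for two such events. Hence $\mathbb E[F\mid S]\le\mathbb EF$ if $F\ge0$ has symmetric convex sublevel sets.

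## 3 The Effective Constraint Set

Put $S_h=\{u\in E:h+u\in C,\ h-u\in C\}$, so that $D=\{h\in H:\gamma(S_h)>0\}$.

**Proposition 3.1 (Structure of $D$).** *The set $D$ is nonempty, convex, open in $H$ and contained in $C$. For every $g\in H$,*
$$\inf_{h\in D}(g,h)_H=\operatorname*{ess\,inf}_{\{U\in C\}}\langle g,U\rangle.\tag{3}$$

*Proof.* If $S_h\ne\emptyset$, then $h\in C$. If $h''$ lies between $h$ and $h'$, then $S_{h''}\supset S_h\cap S_{h'}$, so $D$ is convex by (G4). Since $S_{h+g}\supset(S_h+g)\cap(S_h-g)$, it is open by (G2).

For $x\in\mathbb R^m$ put $e(x)=\sum_{i\le m}x_ie_i$. Let $\xi=(\xi_1,\dots,\xi_m)$ and $R_m=U-e(\xi)$, which is independent of $\xi$. Define
$$C_v=\{x\in\mathbb R^m:e(x)+v\in C\},\qquad q_m(x)=\mathbb P(x\in\operatorname{int}C_{R_m}).$$
The boundary of a convex subset of $\mathbb R^m$ is negligible. Hence $q_m(\xi)=\mathbb P(U\in C\mid\xi)$, which tends almost surely to $1_C(U)$ by martingale convergence.

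Fix $x$ and consider the closed symmetric convex set
$$T_\delta=\{v\in E:\ e(x+x')\pm v\in C\text{ for all }|x'|\le\delta\}.$$
As $R_m$ is symmetric,
$$\lim_{\delta\to0}\mathbb P(R_m\in T_\delta)\ge2q_m(x)-1,\qquad\{|\xi|\le\delta,\ R_m\in T_\delta\}\subset\{e(x)\pm U\in C\}.\tag{4}$$
So $e(x)\in D$ whenever $q_m(x)>1/2$. Almost surely on $\{U\in C\}$, the partial sums of $\sum\xi_ie_i$ therefore lie eventually in $D$. This proves that $D\neq\emptyset$ and gives the inequality $\le$ in (3).

Conversely, let $h\in D$. By symmetry, $S_h\cap\{\langle g,\cdot\rangle\le0\}$ has positive measure. So has its translate by $h$, which lies in $C$, and on which $\langle g,\cdot\rangle\le(g,h)_H$ almost everywhere. ∎

For $h\in H$, let $p_r(h)=\mathbb P_r(h+U\in C)$. The next proposition shows that $D$ is the set of density points of $C$ in $H$. Its first part is classical; see [18].

**Proposition 3.2 (Density of $C$).**

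1. *For $g\in H$, $\mathbb E_r\langle g,U\rangle^2\to0$ and $\mathbb E_r|e^{\langle g,U\rangle}-1|\to0$.*
2. *If $h\in D$, then $p_r(h)\to1$. If $h\in H\setminus D$, then $p_r(h)\le1/2$ for all $r$.*

*Proof.* The first limit is clear for continuous functionals. It extends by density, since $\mathbb E_r\langle g,U\rangle^2\le\|g\|_H^2$ by (G4). The second follows because (G4) also bounds $\mathbb E_re^{2|\langle g,U\rangle|}$.

Let $h\in D$ and $\varepsilon>0$. Apply the previous construction to $S_h$ in place of $C$. We can choose $m,x,\delta$ with $\mathbb P(R_m\in T_\delta)>1-\varepsilon$. If $e(x)\pm U\in S_h$, then $U\in S_h$ by symmetry and convexity. So (4) and (G4) give
$$p_r(h)\ge\mathbb P_r(U\in S_h)\ge1-\varepsilon-\mathbb P_r(|\xi|>\delta),$$
and the last term tends to $0$ by part 1.

If $h\notin D$, there is $g\ne0$ with $(g,h)_H\le\inf_D(g,\cdot)_H$. By (3) and (G2), $\langle g,U\rangle\ge0$ almost surely on $\{h+U\in C\}$. By symmetry, $\mathbb P_r(\langle g,U\rangle\ge0)=1/2$. ∎

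## 4 Convergence Result

Put $\Psi_r(z)=Z\mu(B_r(z))/\gamma(B_r)$, which is at most $e^{-\inf\Phi}$. For $h\in H$, (G2) and Proposition 3.2 give
$$\Psi_r(h)=e^{-\|h\|_H^2/2}\,\mathbb E_r\big[1_C(h+U)e^{-\langle h,U\rangle-\Phi(h+U)}\big]=e^{-J(h)/2}p_r(h)+o(1).\tag{5}$$
We also need an upper bound for moving centres. The compactness step below is as in [16]. The new point is that the limit belongs to $\overline D$.

**Proposition 4.1.** *Let $r_j\to0$ and $\Psi_{r_j}(z_j)\to\psi>0$. Then a subsequence of $(z_j)$ converges in $E$ to some $z\in\overline D$, and $\psi\le e^{-J(z)/2}$.*

*Proof.* Let $\|f\|_H=1$ and $t\ge0$. By (G3) and (G2), for any $z$,
$$\gamma(B_r)\ge\gamma(B_r(z)-tf)\ge e^{t^2/2}\,\gamma\big(B_r(z)\cap\{\langle f,\cdot\rangle\ge t\}\big).\tag{6}$$
Let $t_j=\inf\{\|h\|_H:h\in H\cap B_{r_j}(z_j)\}$. For $0<t<t_j$, separate $B_{r_j}(z_j)$ strictly from the compact set $\{\|h\|_H\le t\}$. Unless it is negligible, the ball then lies in a half-space as in (6). Therefore
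$$\Psi_{r_j}(z_j)\le\exp\Big(-\tfrac12t_j^2-\inf_{B_{r_j}(z_j)}\Phi\Big).$$
So $(t_j)$ is eventually bounded. By (G1), along a subsequence, $z_j\to z\in H$ with $\|z\|_H\le\liminf t_j$. This gives $\psi\le e^{-J(z)/2}$.

Suppose $z\notin\overline D$. By separation and (3), there are $g\in H$ and $\varepsilon>0$ with $\langle g,\cdot\rangle\ge(g,z)_H+3\varepsilon$ almost everywhere on $C$. Let $\delta>0$ satisfy $\delta\|z\|_H\le\varepsilon$. Choose $g'$ with $\langle g',\cdot\rangle$ continuous and $\|g-g'\|_H\le\delta$.

For large $j$, we have $\langle g',\cdot\rangle\le(g,z)_H+2\varepsilon$ on $B_{r_j}(z_j)$. Hence $\langle g-g',\cdot\rangle\ge\varepsilon$ almost everywhere on $C\cap B_{r_j}(z_j)$. By (6), $\psi\le\exp(-\inf\Phi-\varepsilon^2/2\delta^2)$. Letting $\delta\to0$ gives a contradiction. ∎

By (G1) and (A2), $J$ attains its minimum $J^\sharp$ on $\overline D$. Let $\mathcal M$ be the set of minimizers.

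**Theorem 4.2.** *Under (A1) and (A2):*

1. *$M_r/\gamma(B_r)\to Z^{-1}e^{-J^\sharp/2}$.*
2. *If $\mu(B_r(z_r))/M_r\to1$, then $\operatorname{dist}_E(z_r,\mathcal M)\to0$.*
3. *The generalized modes of $\mu$ are the points of $\mathcal M$.*
4. *The strong modes, and also the weak modes, are the points of $\mathcal M\cap D$.*

*Proof.* By (5), $\Psi_r(h)\to e^{-J(h)/2}$ for $h\in D$, and $\inf_DJ=J^\sharp$ by continuity. This gives the lower bound in 1. Proposition 4.1 gives the upper bound, and then 2.

By 2, generalized modes belong to $\mathcal M$. Conversely, a point of $\mathcal M$ is a limit in $H$ of points of $D$, and a diagonal choice among these shows that it is a generalized mode.

By 2, strong modes belong to $\mathcal M$. For $h\in\mathcal M$, (5) gives $\mu(B_r(h))/M_r=p_r(h)+o(1)$, which tends to $1$ exactly when $h\in D$. Strong modes are weak modes. Conversely, comparing a weak mode $z$ with each $h\in D$ gives $\liminf\Psi_r(z)\ge e^{-J^\sharp/2}$, so $z$ is strong. ∎

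For the criterion (1), $\mathcal M$ is a single point $u^\sharp$, and
$$u^\sharp=\widehat u\iff\widehat u\in\overline D.$$
As $D$ is open and $J$ is convex, $u^\sharp\in D$ if and only if the *unconstrained* smoothing function belongs to $D$. In particular, whenever the constraint changes the solution, $\mu$ has no strong or weak mode.

## 5 Correspondence for Shape Constraints

We return to $E=C([0,1])$ and to (1). Let
$$C=\{u\in E:\ u^{(k)}\ge a\text{ in the sense of distributions}\},\tag{7}$$
with $k\ge0$ and $a\in\mathbb R$. We assume (A1), and that $U$ has a mean-square derivative $V$ of order $k$ that is mean-square continuous with positive variance. Then $V(t)=\langle g_t,U\rangle$, where $t\mapsto g_t\in H\setminus\{0\}$ is continuous and $(g_t,h)_H=h^{(k)}(t)$.

Following Itô and Nisio [12], let
$$\alpha(t)=\lim_{\delta\to0}\ \sup\{V(t)-V(s):s\in\mathbb Q\cap[0,1],\ |s-t|<\delta\}.$$
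Each $e_i^{(k)}$ is continuous, so this is a tail variable of $(\xi_i)$. It is thus almost surely a constant in $[0,\infty]$. By symmetry, using $|V(t)-V(s)|$ gives the same constant. By their theorem, $\alpha\equiv0$ if and only if $V$ has a continuous version, that is, $U$ has $C^k$ paths.

**Theorem 5.1.** *Under these assumptions,*
$$\overline D=\{h\in H:\ h^{(k)}\ge a+\alpha\text{ on }[0,1]\}.$$
*Hence $u^\sharp=\widehat u$ for all data if $U$ has $C^k$ paths. When $a=0$, this condition is also necessary.*

*Proof.* For $h\in H$, the event $\{h+U\in C\}$ agrees, up to a null set, with $\{h^{(k)}+V\ge a\text{ at all rationals}\}$. Indeed, for a test function $\phi$, $(-1)^k\int\phi^{(k)}U$ is a mean-square limit of Riemann sums of $\phi V$. Conversely, $V(s)$ is a mean-square limit of such integrals with $\phi\ge0$ and $\int\phi=1$.

On $\{U\in C\}$ we therefore have $V(t)\ge a+\alpha(t)$ almost surely. By (3) with $g=g_t$, every $h\in\overline D$ satisfies $h^{(k)}\ge a+\alpha$.

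Next suppose that $h^{(k)}\ge a+\alpha+3\varepsilon$ for some $\varepsilon>0$. Each $t$ has a neighbourhood $I_t$ on which $h^{(k)}\ge h^{(k)}(t)-\varepsilon$, and for which
$$\{|V(s)-V(t)|\le\alpha(t)+\varepsilon\text{ for all }s\in I_t\cap\mathbb Q\}$$
has positive probability. Take a finite subcover, and intersect these events with the corresponding events $\{|V(t)|\le\varepsilon\}$. By (G4), the intersection has positive probability. On it, $|V|\le h^{(k)}-a$ at all rationals. So $h\in D$.

Finally, fix $h_0\in D$. Since $D$ is open and $\min_t\|g_t\|_H>0$, we have $\inf(h_0^{(k)}-a-\alpha)>0$. If $h^{(k)}\ge a+\alpha$, the previous step applies to $(1-\lambda)h+\lambda h_0$ for $0<\lambda\le1$. Thus $h\in\overline D$.

For the necessity, take $a=0$ and all $y_i=0$. Then $\widehat u=0$, which lies in $\overline D$ only if $\alpha\equiv0$. ∎

**Example 5.2.** Let $C$ be the set of nondecreasing functions. Let $\phi_j$ be the hat function of height $1$ supported on $[1/(j+1),1/j]$. With a Brownian motion $W$ and standard normal variables $\zeta_j$, all independent, put
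$$V=\zeta_0+W+\sum_{j\ge2}\frac{\zeta_j\phi_j}{\sqrt{2\log j}},\qquad U(t)=\zeta_1+\int_0^tV(s)\,ds.$$
The process $V$ is mean-square continuous and almost surely bounded. As $\zeta_0$ is independent of $V-\zeta_0$, (A1) holds. We have $\alpha(0)=1$, and $\alpha=0$ elsewhere.

Take the single observation $(x_1,y_1)=(0,0)$. Hypotheses (H1) to (H5) of [2] hold for nested subdivisions, and $\widehat u_N=\widehat u=0$. On the other hand, $g_0(t)=t$ and $\|g_0\|_H=1$. Every $h\in\overline D$ satisfies $J(h)\ge h'(0)^2\ge1$, with equality for $h=g_0$. The most probable balls therefore converge to $u^\sharp(t)=t$.

## 6 Mass of the Ball Centred at the Smoothing Function

Now let $U$ be a Matérn process, with spectral density proportional to $(\lambda^2+\omega^2)^{-s}$, where $s=\nu+1/2$. Then $H$ consists of the restrictions of functions of $H^s(\mathbb R)$. Its norm is the quotient norm of $(\mathcal Au,u)_{L^2}^{1/2}$, where $\mathcal A$ is a multiple of $(\lambda^2-d^2/dt^2)^s$.

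We keep the constraint (7), with $\eta=\nu-k>0$. The paths are $C^k$, and we may regard $\gamma$ as a measure on $C^k([0,1])$. Polynomials belong to $H$, so (A1) holds, and $u^\sharp=\widehat u$ by Theorem 5.1. We study
$$\theta_r=\mu(B_r(\widehat u))/M_r.$$
Put $w=\widehat u^{(k)}-a\ge0$ and $p_r=p_r(\widehat u)=\mathbb P_r(V\ge-w)$. Below, $r$ is small, and $c,c'$ are positive constants independent of $r$ and of the intervals considered. By Theorem 4.2, (5) and the Cauchy–Schwarz inequality,
$$\theta_r=p_r+o(1),\qquad c\,p_r^2\le\theta_r\le c'p_r^{1/2}.\tag{8}$$

Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\max\psi=1$. The *bump* of a block $[t_0,t_0+\ell]$ is $\ell^\nu\psi((t-t_0)/\ell)$. Interpolating between $L^2$ and an integer Sobolev norm shows that the bumps $\psi_i$ of non-overlapping blocks of equal length satisfy
$$\Big\|\sum b_i\psi_i\Big\|_H^2\le c'\sum b_i^2.\tag{9}$$

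We need three intermediate results. Fix $0<b<\frac12\min(1,\eta)$.

**Proposition 6.1 (Local bounds).** *Let $j\in\{0,k\}$, $I=[t_0,t_0+\ell]\subset[0,1]$ and $\rho\ge\ell^{\nu-j}$. Let $S$ be a closed symmetric convex subset of $C^k([0,1])$, of positive measure, on which $\sup_I|U^{(j)}|\le\rho$. Put $X(x)=\rho^{-1}U^{(j)}(t_0+\ell x)$ for $x\in[0,1]$. Then, uniformly in $I,\rho,S$,*
$$\mathbb E[\|X\|_{C^{k-j,b}}\mid S]\le c',\qquad\mathbb P(\|X\|_{C^{k-j}}\le\varepsilon\mid S)\ge c(\varepsilon)>0.$$

*Proof.* Let $\Pi$ be the $L^2(0,1)$ projection onto polynomials of degree at most $\lceil\nu\rceil$. The $l$-th derivative of $(1-\Pi)e^{i\omega x}$ is bounded by $c'|\omega|^{\nu+1}$ for $|\omega|\le1$, and by $c'|\omega|^l$ for $|\omega|\ge1$. The spectral density of $X$ is at most $c'|\omega|^{-2(\nu-j)-1}$.

Hence the derivatives of $(1-\Pi)X$ up to order $k-j$ have bounded variance, and their increments have standard deviation at most $c'|x-x'|^{2b}$. Kolmogorov's criterion gives $\mathbb E\|(1-\Pi)X\|_{C^{k-j,b}}\le c'$. By (G4), the same bound holds conditionally on $S$. On $S$ we have $|X|\le1$, so $\Pi X$ is bounded in every norm. This proves the first bound.

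With conditional probability at least $1/2$, $X$ thus lies in a fixed compact subset of $C^{k-j}$. Cover it by finitely many balls of radius $\varepsilon$. By (G3), the centred ball has at least the conditional probability of each of them. ∎

Let $I$ now be any interval on which $S$ imposes $|U^{(j)}|\le\rho$. Cut it into blocks of length at most $\rho^{1/(\nu-j)}$, and apply the proposition to each in turn. This gives
$$-\log\mathbb P\big(\sup\nolimits_I|U^{(j)}|\le\rho/2\mid S\big)\le c'\big(1+|I|\rho^{-1/(\nu-j)}\big).\tag{10}$$
Iterating from the level $1$ yields, for $\rho\le1$,
$$-\log\mathbb P\big(\sup\nolimits_I|U^{(j)}|\le\rho\big)\le c'\big(\log(2/\rho)+|I|\rho^{-1/(\nu-j)}\big).\tag{11}$$

**Proposition 6.2 (Cost of a contact).** *Suppose $w\le\frac12r\delta^{-k}$ on an interval $I$ of length $\delta=\Lambda r^{1/\nu}$, where $\Lambda\ge1$. Then $p_r\le c'\exp(-c\Lambda^{\nu/\eta})$.*

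*Proof.* Let $A=B_r\cap\{V\ge-w\}$.

*Case $k=0$.* Choose $\lfloor\Lambda\rfloor$ non-overlapping blocks of length $r^{1/\nu}$ in $I$. Let $A_i$ be the part of $B_r$ where $|U|\le3r/4$ on the first $i$ blocks. Since $\frac12(A-A)\subset A_{\lfloor\Lambda\rfloor}$, by (G3) it suffices to prove $\gamma(A_{i-1})\ge(1+c)\gamma(A_i)$.

The bump $\psi_i$ has height $r$. Write $U=R+\zeta\psi_i$, with $\zeta\sim\mathcal N(0,\|\psi_i\|_H^{-2})$ independent of $R$, and fix $R$. The values of $\zeta$ for which $U\in A_i$ form an interval of length at most $2$. On the two adjacent intervals of length $1/4$, we still have $U\in A_{i-1}$.

By (9), on the union of these three intervals the density of $\zeta$ is within a bounded factor of an exponential function, which is monotone. So one of the adjacent intervals has at least $c$ times the mass of the middle one. Integrating over $R$ proves the claim.

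*Case $k\ge1$.* Put $L=\Lambda^{\nu/\eta}$, so that $(\delta/L)^\eta=r\delta^{-k}$. We may assume that $\Lambda$, hence $L/\Lambda$, is large. Let $I'$ be the middle third of $I$. Choose a smooth $\phi$ with $1_{I'}\le\phi\le1_I$ and $|\phi^{(k)}|\le c'\delta^{-k}$. On $A$ we have $|V|\le V+2w$, and integration by parts gives $|\int\phi V|\le c'r\delta^{1-k}$. Thus $A$ lies in the symmetric set
$$A'=B_r\cap\Big\{\int_{I'}|V|\le c_1r\delta^{1-k}\Big\}.$$

We pack translates of $A'$, in the manner of Kuelbs and Li [15]. Cut $I'$ into $m=\lfloor\varepsilon L\rfloor$ equal blocks. By the Gilbert–Varshamov bound, there are at least $e^{m/8}$ vectors $\omega\in\{\pm1\}^m$ at mutual Hamming distance at least $m/4$. Put $f_\omega=c_2\sum\omega_i\psi_i$, with $c_2$ chosen from (9) so that $\|f_\omega\|_H^2\le m/8$. For $\omega\ne\omega'$,
$$\int_{I'}|f_\omega^{(k)}-f_{\omega'}^{(k)}|\ge c\,\delta(\delta/m)^\eta\ge c\,\varepsilon^{-\eta}r\delta^{1-k}.$$
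For a small fixed $\varepsilon$, the sets $A'+f_\omega$ are therefore disjoint.

Moreover $\|f_\omega\|_\infty\le c'r(\Lambda/m)^\nu\le r$. So these sets lie in
$$B'=\{|U|\le2r\text{ on }I,\ |U|\le r\text{ elsewhere}\}.$$
By (G2), $\gamma(B')\ge e^{m/16}\gamma(A')$. By (10), $\gamma(B_r)\ge e^{-c'\Lambda}\gamma(B')$. Hence $p_r\le e^{c'\Lambda-m/16}\le e^{-cL}$. ∎

**Proposition 6.3 (Asymptotic independence).** *Let $0<t'<t''<1$. Uniformly over events $A_1$ determined by $U|_{[0,t']}$ and $A_2$ determined by $U|_{[t'',1]}$,*
$$\mathbb P_r(A_1\cap A_2)-\mathbb P_r(A_1)\mathbb P_r(A_2)\to0.$$

*Proof.* We exchange two paths smoothly between $t'$ and $t''$, and show that this costs almost nothing.

*Step 1: a multiplier inequality.* Let $\vartheta\in C_c^\infty(\mathbb R)$ equal $0$ on $[0,t']$ and $\pi$ on $[t'',1]$. Put $\chi=\cos\vartheta$ and $\tilde\chi=\sin\vartheta$. We claim that there are $g_i\in H$ with $\sum\|g_i\|_H^2<\infty$ such that
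$$\|\chi h\|_H^2\le\|h\|_H^2+q(h),\qquad q(h)=\sum_i(g_i,h)_H^2,\qquad h\in H.\tag{12}$$
The IMS localization formula reads
$$\mathcal Q:=\chi\mathcal A\chi+\tilde\chi\mathcal A\tilde\chi-\mathcal A=-\tfrac12\sum_{\phi\in\{\chi-1,\,\tilde\chi\}}[\phi,[\phi,\mathcal A]].$$
So $\mathcal Q$ is a pseudodifferential operator of order $2s-2$. Let $\phi_0\in C_c^\infty$ equal $1$ near the support of $\vartheta$. For $u\in H^s(\mathbb R)$,
$$\begin{aligned}(\mathcal Qu,u)&=(\mathcal Q\phi_0u,\phi_0u)-\sum_\phi\big(\phi^2\mathcal A(1-\phi_0)u,\phi_0u\big)\\&\le c'\|\phi_0u\|_{H^{s-1}}^2+\sum_\phi\|\phi^2\mathcal A(1-\phi_0)u\|_{H^{1-s}}^2.\end{aligned}$$
Multiplication by a test function is Hilbert–Schmidt from $H^l(\mathbb R)$ to $H^{l-1}(\mathbb R)$ for every real $l$. The operator $\phi\mathcal A(1-\phi_0)$ is smoothing, as the supports of $\phi$ and $1-\phi_0$ are separated. The right side is therefore a nonnegative quadratic form of finite trace on $H^s(\mathbb R)$. Taking for $u$ the extension of $h$ of least norm gives (12).

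*Step 2: a four functions inequality.* Use dyadic subdivisions. For two vectors $v_1,v_2$ of values at the nodes, put
$$v_\pm=\tfrac12(v_1+v_2)\pm\tfrac12\chi\,(v_1-v_2),$$
the product being taken node by node. If nonnegative Borel functions satisfy $f_1(v_1)f_2(v_2)\le f_+(v_+)f_-(v_-)$, then
$$\int f_1\int f_2\le\int f_+\int f_-.\tag{13}$$
This is a known variant of the Prékopa–Leindler inequality; see [7]. We recall the proof.

Integrating one coordinate at a time reduces it to dimension one. There, let $v_i$ be the quantile function of $f_i/\int f_i$, so that $f_i(v_i)v_i'=\int f_i$ almost everywhere on $(0,1)$. As $|\chi|\le1$, the functions $v_\pm$ increase and $v_+'v_-'\ge v_1'v_2'$. Since $\int f_\pm\ge\int_0^1f_\pm(v_\pm)v_\pm'$, the Cauchy–Schwarz inequality gives (13).

*Step 3: exchange.* We use the discretization of [2, Section 3]. The vector $\pi_NU$ has density proportional to $\exp(-\frac12\|v\|_{H_N}^2)$. The kernel interpolant $\rho_N$ is an isometry from $H_N$ into $H$. Moreover $\|\pi_Nh\|_{H_N}\le\|h\|_H$, and $\rho_N\pi_Nh\to h$ in $H$. Applying (12) to $\rho_N(v_1-v_2)$ gives
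$$\|v_+\|_{H_N}^2+\|v_-\|_{H_N}^2\le\|v_1\|_{H_N}^2+\|v_2\|_{H_N}^2+q(\rho_Nv_1)+q(\rho_Nv_2).$$

Suppose first that $A_1,A_2$ depend on finitely many dyadic nodes, and let $N$ be large. Put
$$B_{N,r}=\{\|\pi_NU\|_\infty\le r\},\qquad G_N=\{q(\rho_N\pi_NU)\le\varepsilon\}.$$
If $v_i\in B_{N,r}\cap A_i$ for $i=1,2$, then $v_+\in B_{N,r}\cap A_1\cap A_2$ and $v_-\in B_{N,r}$. So (13) gives
$$\prod_{i=1,2}\gamma(B_{N,r}\cap A_i\cap G_N)\le e^{\varepsilon}\,\gamma(B_{N,r}\cap A_1\cap A_2)\,\gamma(B_{N,r}).$$

As $N\to\infty$, $B_{N,r}$ decreases to $B_r$. Since $(g_i,\rho_N\pi_NU)_H=\langle\rho_N\pi_Ng_i,U\rangle$, we also have
$$\mathbb E_r\,q(\rho_N\pi_NU)\to\varepsilon_r:=\sum_i\mathbb E_r\langle g_i,U\rangle^2.$$
By Proposition 3.2 and dominated convergence, $\varepsilon_r\to0$. Markov's inequality now yields
$$\mathbb P_r(A_1)\mathbb P_r(A_2)\le e^\varepsilon\,\mathbb P_r(A_1\cap A_2)+2\varepsilon_r/\varepsilon.$$
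This extends to all $A_1,A_2$ by approximation. Take $\varepsilon=\sqrt{\varepsilon_r}$, and replace $A_2$ by its complement for the reverse inequality. ∎

**Theorem 6.4.**

1. *If $\nu<k+2$ and $w$ vanishes at a point of $(0,1)$, then $\theta_r\to0$.*
2. *Suppose $w(t)\asymp\operatorname{dist}(t,T)^\beta$ on $[0,1]$, where $\beta>0$ and $T$ consists of $\kappa\ge1$ points of $(0,1)$. Then*
$$\begin{cases}\theta_r\to2^{-\kappa}&\text{if }\nu>k+\beta,\\[2pt]\liminf\theta_r>0&\text{if }\nu=k+\beta,\\[2pt]-\log\theta_r\asymp r^{-\frac{k+\beta-\nu}{(k+\beta)(\nu-k)}}&\text{if }\nu<k+\beta.\end{cases}$$

*Proof.* By (8), it suffices to treat $p_r$.

*Part 1.* Let $w(\tau)=0$ with $\tau\in(0,1)$. Let $0<\eta'\le\eta$ with $\eta'<2$. For $f\in H^{\eta'+1/2}(\mathbb R)$, Fourier inversion and Cauchy–Schwarz bound the second difference of step $t$ by $c'|t|^{\eta'}\|f\|_{H^{\eta'+1/2}}$. By density of smooth functions, it is $o(|t|^{\eta'})$. Since $w\ge0$,
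$$w(\tau+t)\le w(\tau+t)+w(\tau-t)-2w(\tau)=o(|t|^{\eta'}).\tag{14}$$
If $\eta<2$, take $\eta'=\eta$. Proposition 6.2 then applies near $\tau$ for every fixed $\Lambda$, once $r$ is small. So $p_r\to0$.

For part 2, write $d(t)=\operatorname{dist}(t,T)$. By (14), $\beta\le\eta$ implies $\beta\ge2$.

*Case $\beta>\eta$.* Put $\delta=r^{1/(k+\beta)}$ and
$$L=(\delta r^{-1/\nu})^{\nu/\eta}=\delta^{1-\beta/\eta}.$$
This is the power of $r$ in the statement. Proposition 6.2, on an interval of length $c\delta$ at a contact, gives $p_r\le c'e^{-cL}$.

For the lower bound, take $\phi\in C_c^\infty(-1,1)$ with $\phi^{(k)}=1$ on $[-\frac12,\frac12]$. Put $f(t)=\varepsilon r\sum_{\tau\in T}\phi((t-\tau)/\delta)$. For a small fixed $\varepsilon$,
$$|f|\le r/2,\qquad w+f^{(k)}\ge c_3(\delta+d)^\beta,\qquad\|f\|_H\le c'r\delta^{-\nu}\le c'.$$
Define
$$S=\{|V|\le c_3(\delta+d)^\beta\}\cap\{|U|\le r/2\text{ where }d\le\delta\}.$$
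Then $f+(B_r\cap S)\subset B_r\cap\{V\ge-w\}$, so (G2) gives
$$p_r\ge c\,\mathbb P_r(S).\tag{15}$$
Cut $[0,1]$ into $O(\log(1/r))$ intervals on which $\delta+d\asymp2^i\delta$. By (G4) and (11),
$$-\log\mathbb P_r(S)\le c'\Big(\sum_{i\ge0}(2^i\delta)^{1-\beta/\eta}+\delta r^{-1/\nu}+\log^2(1/r)\Big)\le c'L.$$

*Case $\beta=\eta$.* Inequality (15) still holds, now with $\delta=\ell:=r^{1/\nu}$. Cover $[0,1]$ by blocks of length $\ell$. On each, Proposition 6.1 applies with $j=0$ and $\rho=r$, and $X^{(k)}$ is a rescaling of $\ell^{-\eta}V$.

Impose $\|X\|_{C^k}\le\min(c_3,1/2)$ on the blocks within distance $i_0\ell$ of $T$. This has $\mathbb P_r$-probability at least $c(i_0)>0$. Conditionally on it, Markov's inequality shows that the bound defining $S$ fails on some other block with probability at most $c'\sum_{i\ge i_0}i^{-\beta}$. This is below $1/2$ for a large fixed $i_0$. So $\mathbb P_r(S)\ge c$.

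*Case $\beta<\eta$.* Keep $\ell=r^{1/\nu}$. For $\tau\in T$, let $X_\tau$ be the process of Proposition 6.1 on the block of length $\ell$ centred at $\tau$, and let $Y_\tau=\ell^{-\eta}V(\tau)$.

We first bound the density of $Y_\tau$ under $\mathbb P_r$. Choose $f$ supported in this block with $|f|\le r/2$, $\|f\|_H\le c'$ and $f^{(k)}(\tau)=2c_4\ell^\eta$. Translating $B_r\cap\{\|X_\tau\|_{C^k}\le\min(c_4,1/2)\}$ by $f$ shows that $\mathbb P_r(Y_\tau\ge c_4)\ge c$. The law of $Y_\tau$ is thus symmetric and log-concave with variance bounded below, so its density is bounded by $c'$.

The event $\{V\ge-w\}$ is contained in $F=\{V(\tau)\ge0\text{ for all }\tau\in T\}$. Suppose that $F$ holds but $V(t)<-w(t)$ for some $t$, and fix $0<\varepsilon<1/2$.

- Either $d(t)\ge\varepsilon\ell$. By Markov's inequality on each block, this has probability at most $c'\ell^{\eta-\beta}\sum_{i\ge0}(\varepsilon+i)^{-\beta}$, which tends to $0$.
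- Or $V$ vanishes within $\varepsilon\ell$ of some $\tau\in T$, and then $|Y_\tau|\le\varepsilon^b\|X_\tau\|_{C^{k,b}}$. By the density bound and Proposition 6.1, this has probability at most $c'\varepsilon^{b/2}$.

Hence $p_r=\mathbb P_r(F)+o(1)$. Each event $\{V(\tau)\ge0\}$ has $\mathbb P_r$-probability $1/2$. Applying Proposition 6.3 $\kappa-1$ times gives $\mathbb P_r(F)\to2^{-\kappa}$. ∎

**Example 6.5.** Take $k=0$, $a<0$, $K(t,t)=1$, and one observation with $x_1\in(0,1)$ and $y_1<a(1+\sigma^2)$. Then $\widehat u=aK(\cdot,x_1)$, so $\kappa=1$, and $\beta=\min(2,2\nu)$ for $\nu\ne1$. For the three usual kernels:

| $\nu$ | behaviour of $\theta_r$ |
|---|---|
| $1/2$ | $-\log\theta_r\asymp r^{-1}$ |
| $3/2$ | $-\log\theta_r\asymp r^{-1/6}$ |
| $5/2$ | $\theta_r\to1/2$ |

In the first two cases, (5) shows that the band around $\widehat u$ becomes infinitely less probable than the band around any fixed $h\in H$ with $h>a$, however badly $h$ fits the data.

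## 7 Conclusion

A Gaussian posterior under a convex constraint of positive probability singles out a smoothing function without any discretization. This function minimizes $J$ on $\overline D$. For shape constraints and sufficiently smooth paths, it is the function $\widehat u$ of Bay and Grammont, but it can differ from $\widehat u$ otherwise. When the constraint is active, it is a generalized mode only. For Matérn priors with quadratic contacts, the band around it keeps a positive share of the optimal mass exactly when $\nu\ge k+2$. We have not determined whether this share converges at the critical smoothness, and we have not treated contacts at the endpoints.
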